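# Beyond Exact Matches: When Does Log-Loss Control the Action Error of a Tokenized Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

A tokenized robot policy is trained on log-loss but judged by the actions its tokens decode to. Chen et al. (2026a) connect the two through the one-step bound $J_E\le \mathcal L_{\rm tok}+c_{\rm dec}\mathcal L_{\rm AR}M_{\ne}$. This bound charges the policy for the irreducible entropy of its targets, and it leaves the mismatch severity $M_{\ne}$ uncontrolled. We remove both limitations. For an arbitrary tokenizer, we find the exact constant that converts *excess* log-loss $\Delta$ into the probability of an unacceptable prediction. We then show that every tokenizer can be re-indexed, with no change in reconstruction or target entropy, so that every policy satisfies
$$J_E\le \mathcal L_{\rm tok}+O(\min\{b,d\})\,\sigma+4\Lambda\Delta+\varepsilon$$
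under greedy decoding, truncated sampling and ordinary sampling. Here $b$ is the bitrate, $d$ the dimension of an action chunk, $\sigma$ the conditional spread of the reconstructed demonstrations, and $\Lambda$ the codebook diameter. The re-indexing adds $\lceil\log_2(3\Lambda/\varepsilon)\rceil$ tokens. A lower bound valid for all tokenizers shows that the factor $\min\{b,d\}$ is optimal up to an absolute constant.

## 1 Introduction

Autoregressive robot policies act through a tokenizer, which turns each action chunk into a short discrete sequence. The tokenizer is fitted to a reconstruction loss $\mathcal L_{\rm tok}$ and the policy to a teacher-forced log-loss $\mathcal L_{\rm AR}$. Neither loss measures the expected error $J_E$ of the decoded prediction. The one-step analysis of Chen et al. (2026a) relates them by
$$J_E\le \mathcal L_{\rm tok}+c_{\rm dec}\,\mathcal L_{\rm AR}\,M_{\ne},\tag{1}$$
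where $M_{\ne}$ is the expected error given that the predicted sequence differs from the target. Their constant $c_{\rm dec}$ is $1$ for sampling, $1/\log2$ for greedy or exact-mode decoding, and $1+1/(2\log2)$ for truncated sampling.

This bound is informative when exact matches are common. Once $c_{\rm dec}\mathcal L_{\rm AR}\ge1$, it says no more than $J_E\le\mathcal L_{\rm tok}+M_{\ne}$, which holds for any policy. That is the regime of their experiments: greedy exact-match rates are at most 3.8% for non-collapsed tokenizers, and every tabulated policy validation loss exceeds 1.4. Better training need not help, since $\mathcal L_{\rm AR}$ is at least the conditional entropy of the targets. We therefore ask: **does a nearly optimal log-loss guarantee accurate actions when exact matches are rare?**

The answer depends on how the codewords are arranged in the prefix tree. We establish three results.

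- **An exact constant for every tokenizer.** We replace exact matching by membership in a set of acceptable sequences, and total loss by excess loss. The optimal constant is determined by a branching number of the prefix tree. A special case lowers the truncated-sampling constant in (1) to its optimal value $1/\log2$.
- **A bound without mismatch severity or target entropy.** A random re-indexing, drawn from the codebook alone, gives the bound in the abstract for all policies at once. It covers predictions outside the training support.
- **A matching lower bound.** The factor $\min\{b,d\}$ cannot be improved, even by a tokenizer designed for the data distribution.

## 2 Related Work

**Guarantees for Tokenized Policies.** The closest work is Chen et al. (2026a), from whom we take the setting and the split of log-loss into an irreducible part and an excess. They show that off-support error cannot be bounded from the two losses alone. Cao and Xie (2026), building on Foster et al. (2024), bound trajectory regret under stability and smoothness assumptions when actions are drawn from the learned distribution. We treat one-step error, but allow decoding rules that alter this distribution. Chen et al. (2026b) show empirically that using codebook geometry in the policy makes token errors less harmful.

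**Analyses of Decoding Rules.** Greedy decoding can be suboptimal even with exact probabilities, both in classifier chains (Dembczyński et al., 2012) and in language models (Trauger and Tewari, 2025). The vote splitting behind our examples also governs the metric distortion of plurality voting (Anshelevich et al., 2015). We quantify this effect for a given prefix tree, and then optimize over trees.

**Index Assignment and Random Partitions.** Re-indexing a fixed codebook for robustness goes back at least to pseudo-Gray coding (Zeger and Gersho, 1990). Tree-VQ (Ma et al., 2026) arranges a trained codebook in a tree for progressive compression. Our construction uses random hierarchical partitions (Bartal, 1996; Fakcharoenphol et al., 2004) in their doubling-dimension form (Gupta et al., 2003; Talwar, 2004). Partitions in which the number of parts meeting a ball has a geometric tail are known (Miller et al., 2015; Filtser, 2020), and Lemma B.2 is a variant of these. Our lower bound uses noise on the Hamming cube, as do lower bounds for locality-sensitive hashing (Motwani et al., 2007). Our contribution is the decoding inequality, the two-cell argument that joins it to these partitions, and the resulting optimal bound.

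## 3 Preliminaries

Let $(O,A)$ be an observation and an integrable expert action chunk in $\mathbb R^d$. Our upper bounds hold in every norm. Our lower bounds use the mean absolute error $\|a\|=\|a\|_1/d$ of Chen et al. (2026a). Logarithms are natural unless a base is shown.

A tokenizer is a pair $\mathcal T:\mathbb R^d\to[K]^L$ and $\mathcal D:[K]^L\to\mathbb R^d$ with $K\ge2$. Its nominal bitrate is $b=L\log_2K$. Write $C^\star=\mathcal T(A)$ for the target and $X=\mathcal D(C^\star)$ for its reconstruction. A policy $q(\cdot\mid O)$ and a decoding rule produce a sequence $\widehat C$, independent of $A$ given $O$. Set
$$J_E=\mathbb E\|\mathcal D(\widehat C)-A\|,\qquad \mathcal L_{\rm tok}=\mathbb E\|X-A\|,\qquad \mathcal L_{\rm AR}=-\mathbb E\log q(C^\star\mid O).$$
The **excess loss** is $\Delta=\mathcal L_{\rm AR}-\mathbb H(C^\star\mid O)$, the expected KL divergence from the true target distribution to the policy.

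Fix any measurable reference action $g(O)$, and define the **spread** $\sigma=\mathbb E\|X-g(O)\|$. The Bayes error $J^\star=\inf_g\mathbb E\|A-g(O)\|$ is a lower bound on $J_E$ for every policy. Taking $g$ to be a conditional median of $A$ for the norm gives $\sigma\le J^\star+\mathcal L_{\rm tok}$.

We call a token-by-token decoding rule **sharpening** if, after each prefix $u$, it chooses token $v$ with probability at most
$$\frac{q(v\mid u,O)}{\max_w q(w\mid u,O)}.\tag{2}$$
Suppose a rule keeps a set containing a most probable token, and samples from that set at temperature $\tau\le1$. Then $v$ has probability at most the $1/\tau$-th power of (2), so the rule is sharpening. This covers ordinary sampling, greedy decoding, top-$k$ sampling and nucleus sampling. We treat the exact sequence mode separately.

## 4 What Controls the Cost of a Mismatch?

### 4.1 Branching Determines the Constant

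Let $G$ be a set of good sequences and $F$ a disjoint set of unacceptable ones. Two distinct prefixes are *siblings* if they differ only in their last token. For a nonempty prefix $u$, let $m(u)$ be one plus the number of siblings of $u$ that are prefixes of members of $G$. Define the **branching number**
$$B(G,F)=\max_{c\in F}\ \prod_{i=1}^L m(c_{\le i}),\tag{3}$$
with $B(G,\emptyset)=1$. It measures how finely the good mass can be divided on the way to an unacceptable sequence.

> **Result 1 (informal; Theorem A.1).** If the targets lie in $G$, a sharpening rule predicts a member of $F$ with probability at most $\Delta/\log\frac{B}{B-1}$, where $B=B(G,F)$. For every tokenizer and every such pair of sets, the constant is optimal.

The exact-match analysis corresponds to $G=\{C^\star\}$, for which $B=2$. Larger sets let us discard the target entropy.

### 4.2 A Bounded Decoder Is Not Enough

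Branching numbers can be exponentially large. For per-dimension binning with 256 bins and $d=56$, Proposition C.1 gives demonstrations with $\mathcal L_{\rm tok}=0$ and $J^\star<0.001$, together with a policy with $\Delta\le2^{-27}$ whose greedy error exceeds $0.49$. Every decoded action in this example lies in $[0,1]^d$. The failure comes from the arrangement of the codewords.

## 5 Re-indexing a Tokenizer for Reliable Decoding

### 5.1 Random Hierarchical Re-indexing

Let $\mathcal V\subseteq[K]^L$ contain $C^\star$ almost surely. It may be the whole token space or only the encoded support. The codebook is $\mathcal X=\mathcal D(\mathcal V)$, and $\Lambda$ is its diameter.

A **re-indexing** is an injection $\pi:\mathcal V\to[K]^{L'}$ together with a decoder $\mathcal D':[K]^{L'}\to\mathcal X$ such that $\mathcal D'\circ\pi=\mathcal D$ on $\mathcal V$. The policy is trained to predict $\pi(C^\star)$. This leaves $X$, $\mathcal L_{\rm tok}$, $\sigma$ and the target entropy unchanged.

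We partition the codebook randomly at $n$ successively halved scales, and let the new tokens name the cells from coarse to fine. Two cells have branching number at most four, however they are named. At scales well above the spread, two cells usually hold nearly all the demonstrations for a given observation.

> **Result 2 (informal; Theorem B.1).** Every tokenizer has a re-indexing with $n$ extra tokens such that every policy and every sharpening rule satisfy
> $$J_E\le\mathcal L_{\rm tok}+1300\min\{b,3d\}\,\sigma+4\Lambda\Delta+3\cdot2^{-n}\Lambda.$$
> A random draw that uses only the codebook achieves the spread term in expectation.

For comparison, bounding $M_{\ne}$ by a diameter in (1) leaves a term of order $\Lambda\,\mathbb H(C^\star\mid O)$. When demonstration noise has a density, that term diverges as the quantization is refined. Our spread term stays $O(d)(J^\star+\mathcal L_{\rm tok})$ at every resolution.

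### 5.2 The Dimension Factor Is Necessary

> **Result 3 (informal; Theorem C.2 and Corollary C.3).** There are demonstrations in $[0,1]^d$ with Bayes error at most $\eta$ on which every tokenizer admits a policy with excess loss at most $4e^{-\eta d/8}$ and greedy error at least $1/32$. If the coefficient of $\Lambda\Delta$ in Result 2 is a constant, the coefficient of $\sigma$ must be $\Omega(\min\{b,d\})$.

## 6 Conclusions

For a given tokenizer, a branching number determines how excess log-loss turns into unacceptable predictions. After re-indexing, action error is controlled by reconstruction, spread and excess loss, with the optimal factor $\Theta(\min\{b,d\})$ on the spread.

Like (1), our results concern one-step error under expert observations. We have not optimized the absolute constants, and the upper bound is numerically useful only for small spread. The construction enumerates $\mathcal V$, which is impractical for very large codebooks. We report no experiments, and we do not show that a given architecture reaches the same excess loss after re-indexing.

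## References

- Anshelevich, Bhardwaj, Postl (2015). Approximating optimal social choice under metric preferences. *AAAI*.
- Bartal (1996). Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.
- Bonami (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*.
- Cao, Xie (2026). Understanding behavior cloning with action quantization. arXiv:2603.20538.
- Chen, Ji, Wheeler, Stocking, Walter (2026a). Beyond reconstruction: What matters in action tokenization for robot policies? arXiv:2610.09170.
- Chen, Ji, Wheeler, Stocking, Walter (2026b). CAP: Codebook-aligned prediction for tokenized robot policies. arXiv:2610.09178.
- Dembczyński, Waegeman, Hüllermeier (2012). An analysis of chaining in multi-label classification. *ECAI*.
- Fakcharoenphol, Rao, Talwar (2004). A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*.
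- Filtser (2020). Scattering and sparse partitions, and their applications. arXiv:2001.04447.
- Foster, Block, Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- Gupta, Krauthgamer, Lee (2003). Bounded geometries, fractals, and low-distortion embeddings. *FOCS*.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Ma, Wang, Xu, Luo, Li, Niu (2026). Tree-VQ: Progressive image compression from pretrained vector quantizers. arXiv:2609.03641.
- Miller, Peng, Vladu, Xu (2015). Improved parallel algorithms for spanners and hopsets. *SPAA*.
- Motwani, Naor, Panigrahy (2007). Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*
- Talwar (2004). Bypassing the embedding: Algorithms for low dimensional metrics. *STOC*.
- Trauger, Tewari (2025). On next-token prediction in LLMs: How end goals determine the consistency of decoding algorithms. arXiv:2505.11183.
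- Zeger, Gersho (1990). Pseudo-Gray coding. *IEEE Trans. Commun.*

# Appendices

## A One-Step Error for an Arbitrary Tokenizer

**Side information.** To include (1) as a special case, we let the good set depend on a function $W$ of $(O,A)$. Let $P(\cdot\mid O,W)$ be the conditional law of $C^\star$, and put
$$\Delta_W=\mathcal L_{\rm AR}-\mathbb H(C^\star\mid O,W)=\mathbb E\,\mathrm{KL}\big(P(\cdot\mid O,W)\,\|\,q(\cdot\mid O)\big).$$
A constant $W$ gives $\Delta_W=\Delta$, while $W=A$ gives $\Delta_W=\mathcal L_{\rm AR}$. For $B\ge2$ and $\lambda\in(0,\infty]$, define
$$\chi(B,\lambda)=\Big(\log\frac{B}{B-1+e^{-\lambda}}\Big)^{-1}.$$
We use the convention $\infty\cdot0=0$, and write $\mathbf 1_c$ for the point mass at $c$.

**Theorem A.1 (Sharp decoding bound).** *Let $G,F\subseteq[K]^L$ be disjoint sets determined by $(O,W)$, and let $B\ge2$ satisfy $B(G,F)\le B$ almost surely. For every policy, every sharpening rule and every $\lambda\in(0,\infty]$,*
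$$\Pr(\widehat C\in F)\le\chi(B,\lambda)\big[\Delta_W+\lambda\Pr(C^\star\notin G)\big].\tag{4}$$
*The same bound holds for the exact sequence mode if $|G|+1\le B$ almost surely.*

*Conversely, fix nonempty disjoint sets $G,F$ with $G$ in the range of $\mathcal T$, and let $B=B(G,F)$. There is a data distribution with one observation and $C^\star\in G$ for which policies with $\Delta$ arbitrarily close to $1/\chi(B,\infty)$ have their greedy output in $F$.*

*Proof.* Take $\lambda<\infty$; the case $\lambda=\infty$ follows by a limit. Condition on $(O,W)$, and write $\phi=\Pr(\widehat C\in F)$, $x=q(G^c)$ and $\delta=P(G^c)$. For a sharpening rule, Lemma A.2 below gives
$$\phi(1-x)\le(B-1)x.\tag{5}$$
This also holds for the exact mode. Indeed, if a mode $c$ lies in $F$, then $1-x\le|G|\,q(c)\le(B-1)x$, and otherwise $\phi=0$. In both cases $x\ge\phi/(B-1+\phi)$.

By Jensen's inequality,
$$-\mathrm{KL}(P\|q)-\lambda\delta=\mathbb E_{C\sim P}\log\frac{q(C)e^{-\lambda\mathbf 1\{C\notin G\}}}{P(C)}\le\log\big(1-(1-e^{-\lambda})x\big).$$
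Substituting the lower bound on $x$ gives
$$\mathrm{KL}(P\|q)+\lambda\delta\ge f(\phi):=\log\frac{B-1+\phi}{B-1+e^{-\lambda}\phi}.$$
We have $f(0)=0$ and $f''(\phi)=(e^\lambda(B-1)+\phi)^{-2}-(B-1+\phi)^{-2}\le0$. Hence $f(\phi)\ge\phi f(1)=\phi/\chi(B,\lambda)$. Averaging over $(O,W)$ proves (4).

For the converse, let $c\in F$ attain (3). Construct a distribution $q_0$ by following $c$. At position $i$, divide the remaining mass equally among $c_{\le i}$ and the siblings counted by $m(c_{\le i})$. Send each sibling's share to a member of $G$ that extends it. Then $q_0(c)=1/B$ and $q_0(G)=1-1/B$.

Let the targets have law $P=q_0(\cdot\mid G)$, and take $q=(1-t)q_0+t\mathbf 1_c$ with $t\in(0,1)$. Each prefix of $c$ is strictly heavier under $q$ than its siblings, so greedy decoding returns $c$. Moreover, $\Delta=\log\frac B{B-1}-\log(1-t)$. Let $t\downarrow0$. ∎

**Deployed probability.** It remains to prove (5), which has no explicit dependence on $K$ or $L$.

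**Lemma A.2 (Odds inequality).** *Let $q$ be a distribution on $[K]^L$, let $G,F$ be disjoint, and let $\phi$ be the probability that a sharpening rule returns a member of $F$. Then*
$$\phi\,q(G)\le\big(B(G,F)-1\big)\,q(G^c).$$

*Proof.* Consider a prefix $u$ of positive probability; by (2), no other prefix is reached. Let $\gamma_u=q(G\mid u)$, and let $\phi_u$ be the probability that the rule ends in $F$ when started at $u$. Let $B_u$ be the maximum of $\prod_{i>|u|}m(c_{\le i})$ over $c\in F$ extending $u$, with $B_u=1$ if there is no such $c$. We prove
$$\phi_u\gamma_u\le(B_u-1)(1-\gamma_u)\tag{6}$$
by downward induction on $|u|$. Adding $\phi_u(1-\gamma_u)\le1-\gamma_u$ shows that (6) implies
$$\phi_u\le B_u(1-\gamma_u).\tag{7}$$

If $|u|=L$, the left side of (6) is zero because $G$ and $F$ are disjoint. Otherwise, let $v$ range over the one-token extensions of $u$ with conditional probability $q_v>0$. Let $p_v$ be the probability that the rule chooses $v$, and let $q_{\max}=\max_vq_v$. At most $m(v)-1$ siblings $w$ of $v$ have $\gamma_w>0$, so
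$$\gamma_u\le q_v\gamma_v+(m(v)-1)q_{\max}.$$
Use $p_v\le1$ and $p_vq_{\max}\le q_v$, followed by (6) and (7) at $v$:
$$p_v\phi_v\gamma_u\le q_v\big[\phi_v\gamma_v+(m(v)-1)\phi_v\big]\le q_v\big(m(v)B_v-1\big)(1-\gamma_v).$$
If $\phi_v>0$, some member of $F$ extends $v$, and so $m(v)B_v\le B_u$. If $\phi_v=0$, the left side vanishes. In either case,
$$p_v\phi_v\gamma_u\le(B_u-1)\,q_v(1-\gamma_v).$$
Summing over $v$ gives (6). The empty prefix gives the lemma. ∎

**From probabilities to action error.** One choice of sets sharpens (1). Another eliminates $M_{\ne}$.

**Corollary A.3 (Optimal exact-match constant).** *For every sharpening rule and for the exact mode,*
$$J_E\le\mathcal L_{\rm tok}+\mathcal L_{\rm AR}M_{\ne}/\log2.$$

*Proof.* Apply (4) with $W=A$, $G=\{C^\star\}$, $F=G^c$, $B=2$ and $\lambda=\infty$. A mismatch has probability at most $\mathcal L_{\rm AR}/\log2$, and matches contribute at most $\mathcal L_{\rm tok}$. ∎

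Greedy decoding is a truncation rule, so the converse in Theorem A.1 shows that $1/\log2$ is optimal for that class. For ordinary sampling, the constant $1$ in (1) remains the better one.

**Corollary A.4 (Decomposition across scales).** *Suppose the range of $\mathcal D$ has diameter $\Lambda$, and let $0\le\varepsilon\le\Lambda$. For $s\in(\varepsilon,\Lambda)$, put $F_s=\{c:\|\mathcal D(c)-g(O)\|>s\}$. Let $G_s$ be a measurable function of $(O,s)$ that is disjoint from $F_s$, with $B(G_s,F_s)\le B$ for some fixed $B\ge2$. For every sharpening rule and every $\lambda\in(0,\infty)$,*
$$J_E\le\mathcal L_{\rm tok}+\sigma+\varepsilon+\chi(B,\lambda)\Big[\Lambda\Delta+\lambda\int_\varepsilon^\Lambda\Pr(C^\star\notin G_s)\,ds\Big].\tag{8}$$

*Proof.* Put $Y=\|\mathcal D(\widehat C)-g(O)\|$ and $Z=\|X-g(O)\|$. Both $X$ and $\mathcal D(\widehat C)$ lie in the range of $\mathcal D$, so
$$\|\mathcal D(\widehat C)-X\|\le\min\{\Lambda,Y+Z\}\le Z+\min\{Y,\Lambda\}.$$
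Therefore $J_E\le\mathcal L_{\rm tok}+\sigma+\varepsilon+\int_\varepsilon^\Lambda\Pr(\widehat C\in F_s)\,ds$. Apply (4) with constant $W$ at each $s$. ∎

## B Re-indexing: Construction and Guarantee

**Codebook dimension.** Let $\kappa$ be the least number at least $1$ with the following property: for every $s>0$, any subset of $\mathcal X$ with pairwise distances greater than $s$ that lies in a ball of radius $3s$ has at most $2^\kappa$ points.

Such a subset has at most $|\mathcal V|\le2^b$ points. It also has at most $7^d$ points, because the balls of radius $s/2$ around its points are disjoint and lie in a ball of radius $7s/2$. Thus
$$\kappa\le\min\{b,3d\}.$$

**Theorem B.1 (One-step error after re-indexing).** *For every $\mathcal D$, $\mathcal V$ and integer $n\ge1$, there is a random re-indexing of length $L+n$, whose law depends only on these objects, with the following property. For every data distribution with $C^\star\in\mathcal V$ almost surely and every reference $g$, there is a nonnegative function $\Sigma$ of the draw with*
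$$\mathbb E_{\rm draw}\,\Sigma\le1300\,\kappa\,\sigma,$$
*such that for every draw, every policy on the new tokens and every sharpening rule,*
$$J_E\le\mathcal L_{\rm tok}+\Sigma+4\Lambda\Delta+3\cdot2^{-n}\Lambda.\tag{9}$$

Here $J_E$ and $\Delta$ refer to the re-indexed tokenizer with the draw held fixed. Since $\Sigma$ does not depend on the policy, the policy may be trained after the draw. Some draw has $\Sigma\le1300\kappa\sigma$. By Markov's inequality, $\Sigma\le1300\kappa\sigma/\xi$ with probability at least $1-\xi$.

*Proof.* Assume $\Lambda>0$, since otherwise $J_E=\mathcal L_{\rm tok}$.

**Step 1: Nested partitions.** Put $R_j=2^{-j}\Lambda$. For $j=1,\dots,n$, draw independent partitions $\mathcal Q_j$ of $\mathcal X$ from Lemma B.2 below, with $R=R_j$. Let $\mathcal P_j$ be the common refinement of $\mathcal Q_1,\dots,\mathcal Q_j$, pulled back to $\mathcal V$ through $\mathcal D$. Let $\mathcal P_0=\{\mathcal V\}$, and let $\mathcal P_{n+1}$ consist of singletons. Geometric statements about a cell refer to its codewords. For $1\le j\le n$, the cells of $\mathcal P_j$ have diameter at most $2R_j$.

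Fix a closed ball of radius $t$, and put $x_i=8\kappa t/R_i$. If the ball meets three cells of $\mathcal P_j$, then among $\mathcal Q_1,\dots,\mathcal Q_j$ either one partition has three parts meeting it, or two partitions each have two. Lemma B.2 and independence bound the probability of this event by
$$\sum_{i\le j}x_i^2+\sum_{i<i'\le j}x_ix_{i'}\le\Big(\sum_{i\le j}x_i\Big)^2\le\Big(\frac{16\kappa t}{R_j}\Big)^2.\tag{10}$$

**Step 2: Naming the cells.** Give $\mathcal V$ the empty word. For the children $Q'$ of a cell $Q$, the lengths $\lceil\log_K(|Q|/|Q'|)\rceil$ satisfy Kraft's inequality, so there is a $K$-ary prefix-free code with these lengths. An only child receives the empty string. Let $w(Q')$ be $w(Q)$ followed by the string for $Q'$. By induction, the words of each level form a prefix-free set.

The logarithms telescope along a chain of cells. The word of a singleton therefore has length less than $\log_K|\mathcal V|+n+1$, and hence at most $L+n$. Define $\pi(c)$ by padding $w(\{c\})$ to length $L+n$. This map is injective.

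For $y\in[K]^{L+n}$, find the deepest cell whose word is a prefix of $y$, and let $\mathcal D'(y)$ be the codeword of a fixed member of that cell. Then $\mathcal D'\circ\pi=\mathcal D$.

If $y$ begins with $w(Q)$, the deepest such cell is contained in $Q$, because the words at the level of $Q$ are prefix-free. Thus *every sequence beginning with $w(Q)$ decodes into $\mathcal D(Q)$*, whether or not it is the encoding of any action.

**Step 3: Two cells have branching number at most four.** Fix $O$ and $1\le j\le n$. Among the cells of $\mathcal P_j$ at distance at most $R_j$ from $g(O)$, select the two nearest, breaking ties in a fixed order. If there are fewer than two, select all of them. Let $\Gamma_j$ be the set of sequences beginning with the word of a selected cell. By Step 2, each of these sequences decodes within $3R_j$ of $g(O)$.

Let $y\notin\Gamma_j$. Suppose a sibling $v$ of $y_{\le i}$ is a prefix of a member of $\Gamma_j$, and that this member begins with the selected word $w$. One of $v,w$ is a prefix of the other. If $w$ were a proper prefix of $v$, it would be a prefix of $y$, contradicting $y\notin\Gamma_j$. So $v$ is a prefix of $w$, and $i$ is the first position at which $y$ and $w$ differ.

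Each selected word therefore accounts for at most one pair $(i,v)$. Hence $\sum_i(m(y_{\le i})-1)\le2$, and $B(\Gamma_j,F)\le4$ for every $F$ disjoint from $\Gamma_j$.

**Step 4: A bound for each draw.** Apply Corollary A.4 to the new tokenizer. Take $\varepsilon=\min\{3R_n,\Lambda\}$, and take $G_s=\Gamma_j$ for $s\in[3R_j,3R_{j-1})$. These intervals have lengths $3R_j$ and cover $(\varepsilon,\Lambda)$.

Choose $\lambda=9/4$. Since $\log\frac{4}{3+e^{-9/4}}>0.253$, we have $\chi(4,\lambda)<4$ and $\lambda\chi(4,\lambda)<9$. This gives (9) with
$$\Sigma=\sigma+27\sum_{j=1}^nR_j\Pr_{(O,A)}\big(\pi(C^\star)\notin\Gamma_j\big).$$

**Step 5: Averaging over the draw.** Fix $(O,A)$, and put $Z=\|X-g(O)\|$ and $a=16\kappa Z$. Suppose $Z\le R_j$ and the cell of $C^\star$ is not selected. Then two other cells are at least as close to $g(O)$, so the ball of radius $Z$ around $g(O)$ meets three cells. By (10),
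$$\Pr_{\rm draw}\big(\pi(C^\star)\notin\Gamma_j\big)\le\min\{1,(a/R_j)^2\}.$$
This also holds when $Z>R_j$, since the right side is then $1$.

If $a=0$, all these probabilities vanish. Otherwise extend $R_j$ to all $j\in\mathbb Z$, and write the largest $R_j\le a$ as $\theta a$ with $\theta\in(1/2,1]$. Summing two geometric series gives
$$\sum_{j\in\mathbb Z}R_j\min\{1,(a/R_j)^2\}=2\theta a+a/\theta\le3a=48\kappa Z.$$
Averaging over $(O,A)$ yields $\mathbb E_{\rm draw}\Sigma\le\sigma+27\cdot48\,\kappa\sigma\le1300\kappa\sigma$. ∎

The second cell is what makes the last series converge. With one cell, the probability bound would be linear in $a/R_j$, and each coarse scale would contribute the same amount.

**The partition at one scale.** The following variant of known sparse-partition results completes the proof.

**Lemma B.2 (Ball carving).** *For each $R>0$, there is a random partition of $\mathcal X$ into parts of diameter at most $2R$ such that, for every integer $k\ge1$, any fixed closed ball of radius $t$ meets more than $k$ parts with probability at most $(8\kappa t/R)^k$.*

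*Proof.* Let $N\subseteq\mathcal X$ be a maximal set with pairwise distances greater than $R/2$. Every codeword is within $R/2$ of $N$. Draw independent closed balls, each with a center uniform in $N$ and an independent radius $r$ satisfying $\Pr(r\ge s)=(1-s/R)_+^\kappa$ for $s\ge0$. Assign each codeword to the first ball containing it. This terminates almost surely, and the parts have diameter at most $2R$.

Let $S$ be the set of codewords in the fixed ball. We may assume that $S\ne\emptyset$ and $t\le R/8$. For $x\in N$, put $u_x=(1-\operatorname{dist}(x,S)/R)_+$, and let $N_+=\{x:u_x>0\}$. A ball centered at $x$ meets $S$ with probability $u_x^\kappa$. For $x\in N_+$, it contains $S$ with probability at least
$$(u_x-2t/R)_+^\kappa\ge u_x^\kappa-\frac{2\kappa t}{R}u_x^{\kappa-1},$$
by $\operatorname{diam}S\le2t$ and convexity.

The set $N_+$ lies in a ball of radius $R+t\le3R/2$, so $|N_+|\le2^\kappa$. Put $U=(\sum_xu_x^\kappa)^{1/\kappa}$. Then $U\ge\max_xu_x\ge1/2$, and Hölder's inequality gives
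$$\sum_{x\in N_+}u_x^{\kappa-1}\le|N_+|^{1/\kappa}U^{\kappa-1}\le2U^{\kappa-1}.$$
Conditional on meeting $S$, a random ball therefore fails to contain $S$ with probability at most $\frac{2\kappa t}{R}\cdot\frac2U\le\frac{8\kappa t}{R}$.

For $S$ to meet more than $k$ parts, the first $k$ balls that meet $S$ must all fail to contain it. These balls are independent, each with the conditional law just considered. ∎

## C Lower Bounds

**Standard binning.** We first show that the indexing matters.

**Proposition C.1 (Binning amplifies excess loss).** *Let $d$ be even. Tokenize $[0,1]^d$ with $K\ge2$ equal bins per coordinate, decoded to their centers. There are demonstrations with $\mathcal L_{\rm tok}=0$ and $J^\star\le1/(4K)$, and a policy with $\Delta\le2^{1-d/2}$, for which greedy decoding and the exact mode both have $J_E\ge(K-1)/(2K)$.*

*Proof.* Use one observation, with actions at bin centers. Let the target law $P$ be uniform on $\{1,2\}^{d/2}\times\{1\}^{d/2}$. Predicting $\mathcal D(1,\dots,1)$ has error $1/(4K)$.

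Put $p=2^{-d/2}$, and let $c$ consist of $d/2$ ones followed by $d/2$ copies of $K$. Take $q=(P+2p\mathbf 1_c)/(1+2p)$, so that $\Delta=\log(1+2p)\le2p$. The sequence $c$ is the unique mode of $q$, and each of its prefixes is strictly heavier than its siblings. Its decoding is wrong by $(K-1)/K$ in each of the last $d/2$ coordinates. ∎

Take $K=d^2$, $\mathcal V=[K]^d$ and $n=\lceil\log_2d\rceil$. After a suitable re-indexing from Theorem B.1, every policy with the same excess loss has greedy error $O(1/d)$. In contrast, transporting $q$ through any re-indexing of $\mathcal V$ preserves its decoded mode. So Theorem B.1 cannot be extended to the exact sequence mode.

**Arbitrary tokenizers.** We use two standard inequalities.

- *Hoeffding (1963).* An average of $k$ independent variables, each confined to an interval of length one, deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2kt^2}$.
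- *Hypercontractivity (Bonami, 1970).* Let $O$ have the uniform law $\mu$ on a binary cube, and obtain $A$ by flipping each coordinate independently with probability $\eta\le1/2$. With $\rho=1-2\eta$, every subset $S$ of the cube satisfies $\mathbb E[\Pr(A\in S\mid O)^2]\le\mu(S)^{2/(1+\rho^2)}$.

**Theorem C.2 (A lower bound for every tokenizer).** *Let $4\le k\le d$ and $0<\eta\le1/64$. Let $O$ be uniform on $\Omega=\{0,d/k\}^k\times\{0\}^{d-k}$, which has diameter one. Obtain $A$ by flipping each of the first $k$ coordinates independently with probability $\eta$, so that $J^\star\le\mathbb E\|A-O\|=\eta$. For every tokenizer, of any length and vocabulary size, there is a policy whose greedy decoding satisfies*
$$\Delta\le4e^{-\eta k/8}\qquad\text{and}\qquad J_E\ge1/32.$$

*Proof.*

**Step 1: Small sets receive little conditional mass.** Let $\mu$ be the uniform law on $\Omega$, and fix $x\in\mathbb R^d$. For $a\sim\mu$, the distance $\|a-x\|$ is at least the average of the $k$ independent variables $(k/d)|a_i-x_i|$. Each has mean at least $1/2$ and lies in an interval of length one. Hence every ball of radius $r\le1/2$ has measure at most
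$$e^{-2k(1/2-r)^2}.\tag{11}$$

Call a prefix *small* if the decodings of its extensions form a set of diameter at most $1/8$. Full sequences are small. Let $\mathcal U$ be the set of small prefixes with no small proper prefix, so that each sequence extends exactly one member of $\mathcal U$. For $u\in\mathcal U$, fix the decoding $x_u$ of one of its extensions, and define
$$S_u=\{a\in\Omega:\mathcal T(a)\text{ extends }u,\ \|a-x_u\|\le1/4\},\qquad f_u(o)=\Pr(A\in S_u\mid O=o).$$
The sets $S_u$ are disjoint, and $\mu(S_u)\le e^{-k/8}$ by (11).

Since $(2-\rho)(1+\rho^2)=2-\rho(1-\rho)^2\le2$, we have $2/(1+\rho^2)\ge1+2\eta$. Hypercontractivity now gives
$$\mathbb E\max_uf_u(O)\le\Big(\sum_u\mathbb Ef_u(O)^2\Big)^{1/2}\le\Big(\sum_u\mu(S_u)^{1+2\eta}\Big)^{1/2}\le e^{-\eta k/8}.\tag{12}$$
Hoeffding's inequality also gives
$$\Pr\big(\|A-O\|>1/16\mid O\big)\le e^{-2k(3/64)^2}\le e^{-\eta k/8}.\tag{13}$$

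**Step 2: Diverting the greedy path.** Fix $O=o$, and let $P$ be the conditional law of the target. Call a prefix *safe* if all its extensions decode within $1/16$ of $o$.

If the empty prefix is safe, take $q=P$. The observations for which this happens lie in one ball of radius $1/16$. By (11), they have probability at most $e^{-2k(7/16)^2}\le1/4$.

Otherwise, follow the greedy path of $P$, with ties broken by the decoder's fixed rule. If the path has no safe prefix, again take $q=P$. The output is then farther than $1/16$ from $o$.

In the remaining case, let $v$ be the first safe prefix on the path, let $v^-$ be its parent, and let $p=P(v)>0$. Since $v^-$ is not safe, some extension $c$ of $v^-$ decodes farther than $1/16$ from $o$. Take
$$q=\frac{P+2p\mathbf 1_c}{1+2p}.$$
Up to $v^-$, each prefix of $c$ was heaviest among its siblings under $P$, and it is now strictly heaviest. Beyond $v^-$, every competing prefix has $P$-mass at most $p$, because $v$ is a heaviest child of $v^-$. The prefix of $c$ has mass at least $2p$ before normalization. Greedy decoding therefore returns $c$, and $\mathrm{KL}(P\|q)\le\log(1+2p)\le2p$.

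**Step 3: The diversion is cheap.** The safe prefix $v$ is small, so it extends some $u\in\mathcal U$, and $\|x_u-o\|\le1/8+1/16$. If $\mathcal T(A)$ extends $v$ and $\|A-o\|\le1/16$, then $A\in S_u$. By (13),
$$p\le\max_uf_u(o)+e^{-\eta k/8}.$$
Averaging over $o$ and using (12) gives $\Delta\le4e^{-\eta k/8}$.

The decoded output is farther than $1/16$ from $O$ with probability at least $3/4$. Hence $J_E\ge\frac34\cdot\frac1{16}-\eta\ge\frac1{32}$. ∎

**Corollary C.3 (Optimality of the spread coefficient).** *Fix $K$, $L$ and $d$, and let $k=\min\{\lfloor b\rfloor,d\}$. Suppose $\alpha,\beta\ge1$ are such that every tokenizer with these parameters, every data distribution and every reference $g$ admit a re-indexing, of any length, for which all policies satisfy*
$$J_E\le\mathcal L_{\rm tok}+\alpha\sigma+\beta\Lambda\Delta+\Lambda/128$$
*under greedy decoding. Then*
$$\alpha\ge\frac{k}{512\log(512\beta)}.$$

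*Proof.* If $k\le512\log(512\beta)$, the claim follows from $\alpha\ge1$. Otherwise, use the data of Theorem C.2 with $\eta=8\log(512\beta)/k\le1/64$ and $g(O)=O$.

Since $2^k\le K^L$, there is a tokenizer with codebook $\Omega$ that reconstructs these actions exactly. It has $\mathcal L_{\rm tok}=0$, $\Lambda=1$ and $\sigma=\eta$. Apply Theorem C.2 to its re-indexing. The resulting policy has $\beta\Delta\le1/128$, so $1/32\le\alpha\eta+1/64$. Thus $\alpha\ge1/(64\eta)$, as claimed. ∎

Theorem B.1 with $n\ge9$ meets the hypothesis of this corollary with $\beta=4$ and $\alpha=1300\min\{b,3d\}$. The optimal coefficient of the spread is therefore $\Theta(\min\{b,d\})$.
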